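\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Cov}{\mathrm{Cov}}

\title{A Short Proof of the Moment Estimator Bound\\ for Nonlinear Meta-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tasks that depend on a common low-dimensional subspace can pool their data to find it. Gulluk, Sun, Oymak and Fazel showed that a method-of-moments estimator does this with a number of samples nearly linear in the dimension, even when the tasks are nonlinear. We give a one-page proof of their main theorem from first principles. It consists of one application of Jensen's inequality, one Gaussian integral and an observation in plane geometry, followed by Markov's inequality. The constants are explicit, and the extra logarithmic factors of the original statement disappear.
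\end{abstract}

\section{Introduction}

In meta-learning, many tasks with little data each are used to build a representation for future tasks. In a basic model, the labels of all $k$ tasks depend on the input $x\in\R^d$ only through its projection onto one unknown subspace. For linear regression, this subspace can be recovered from the top eigenvectors of a moment matrix \cite{kong,tripuraneni}. Gulluk, Sun, Oymak and Fazel \cite{gulluk} extended the method to nonlinear tasks. Their main theorem \cite[Theorem 3.2]{gulluk} says that, with $N$ samples per task, the moment matrix is estimated to accuracy $\epsilon$ once $kN$ exceeds $d/\epsilon^2$ by logarithmic factors. Later work sharpened such rates \cite{duchi,niu,cai}. In particular, Duchi, Feldman, Hu and Talwar \cite{duchi} obtained a rate without these factors for a closely related estimator. Our subject is the proof, and we do not claim the rate as new.

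There are three established routes to bounds of this kind. The first truncates the summands and applies the matrix Bernstein inequality \cite{kong,tripuraneni}.\footnote{The version of \cite{gulluk} that we consulted omits the proof of the theorem. Its bound has the form that this route produces.} The second is the textbook argument for covariance matrices \cite[Theorem 4.6.1]{vershynin}, carried out for cross-covariances in \cite[Lemma F.1]{rahmani}. It is the simplest earlier route we know. It constructs a net of the sphere, compares the operator norm with a maximum over the net, and takes a union bound. For each point of the net, it passes to Orlicz norms, shows that a centered product of subGaussian variables is subexponential, and invokes the scalar Bernstein inequality. The third route \cite[Proposition 2]{zhivotovskiy} replaces the net by the variational formula for relative entropy, and keeps the subexponential estimates.

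\medskip
\noindent\emph{Does the theorem follow directly from the definition of a subGaussian vector?}
\medskip

It does, by the following two steps.

\smallskip
\noindent$\bullet$ \textbf{The operator norm by Jensen's inequality:} A deterministic inequality bounds the norm of a symmetric matrix by an average over the unit ball. It replaces the covering estimate, the net approximation and the union bound.

\smallskip
\noindent$\bullet$ \textbf{Each task by a Gaussian integral:} The estimator is linear in each of two independent halves of a task's data, so each half can be compared with a Gaussian. This replaces the Orlicz norm calculus and Bernstein's inequality. It also handles the mean and the noise together, so there are no cross terms to bound separately.

\smallskip
Both steps adapt known ideas. Averaging over a small ball inside a larger one comes from Zhivotovskiy's proof \cite{zhivotovskiy}, which builds on the PAC-Bayesian method \cite{catoni,oliveira}. We reduce it to an inequality that involves no entropy. The Gaussian comparison is a step in Rudelson and Vershynin's proof of the Hanson--Wright inequality \cite{rudelson}. We use an uncentered scalar form of it. Everything we need is proved below.

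\section{Problem Formulation}

We use the meta-training model of \cite{gulluk}. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix.

\begin{definition}\label{def:data}
\textbf{Meta-training data.} Let $W\in\R^{r\times d}$ have orthonormal rows. There are $k$ independent tasks. Task $j$ provides $n_j$ independent copies $(x_{i,j},y_{i,j})$ of a pair $(x,y)$ with $x\sim\mathcal N(0,I_d)$. The law of $y$ given $x$ depends only on $Wx$, and its mean is $f^j(Wx)$.
\end{definition}

The estimator splits each sample in half, so each $n_j$ is a positive even number. We suppose that $n_j\ge N$ for all $j$, and we may take $N\ge2$.

\begin{definition}\label{def:mom}
\textbf{Moment estimator.} For task $j$, let $h_j=\E[yx]=\E[f^j(Wx)x]$ and
\[
a_j=\frac{2}{n_j}\sum_{i\le n_j/2}y_{i,j}x_{i,j},\qquad
b_j=\frac{2}{n_j}\sum_{i>n_j/2}y_{i,j}x_{i,j}.
\]
The estimator and its target are
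\[
\hat M=\frac1{2k}\sum_{j=1}^k\bigl(a_jb_j^\top+b_ja_j^\top\bigr),\qquad
M=\frac1k\sum_{j=1}^k h_jh_j^\top .
\]
\end{definition}

These are the matrices of \cite{gulluk}. There the target is written as $W^\top WMW^\top W$, which equals $M$. Indeed, reflecting $x$ in the row space of $W$ preserves both $Wx$ and the law of $x$, so $h_j$ lies in that row space. The formula for $\hat M$ in \cite{gulluk} lacks the factor $1/k$. This is a misprint, since that paper asserts $\E\hat M=M$.

\begin{assumption}\label{ass}
For every task, $\|\Cov(yx)\|\le\sigma^2$ and $yx$ is subGaussian. That is, for some $K\ge1$ and all $j$,
\begin{equation}\label{eq:sg}
\E\, e^{v^\top(yx-h_j)}\le e^{K^2\sigma^2\|v\|^2/2}\qquad\text{for all }v\in\R^d .
\end{equation}
\end{assumption}

This is the hypothesis of \cite{gulluk}, with the usual definition of a subGaussian vector \cite[Definition 2]{jin} written out. The constant $K$ is left implicit in \cite{gulluk}. If $\sigma$ is itself taken to be the subGaussian parameter, then $K=1$.

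\medskip
\noindent\textbf{Example:} Suppose $|y|\le\sigma$, as in binary classification with $\sigma=1$. Then $\Cov(yx)\preceq\E[y^2xx^\top]\preceq\sigma^2I$. Moreover \eqref{eq:sg} holds with $K=2$. To see this, let $Z=y\,v^\top x$ and let $Z'$ be an independent copy. Convexity and symmetry give
\[
\E e^{Z-\E Z}\le\E\cosh(Z-Z')\le\E\cosh(2Z)\le\E\cosh(2\sigma v^\top x)=e^{2\sigma^2\|v\|^2}.
\]

\section{Main Results}

Lemma \ref{lem:mean} bounds the means $h_j$, and Theorem \ref{thm:main} bounds the error of $\hat M$. Both are proved in Section \ref{s:proofs}.

\subsection{Results on Meta-training}

The error of $\hat M$ grows with the means, whereas Assumption \ref{ass} concerns only the fluctuations around them. For Gaussian inputs, the covariance controls the mean as well.

\begin{lemma}\label{lem:mean}
If $d\ge2$ and Assumption \ref{ass} holds, then $\|h_j\|\le2\sigma$ for all $j$.
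\end{lemma}

\begin{theorem}[Moment Estimator]\label{thm:main}
Let the data follow Definition \ref{def:data} with $d\ge2$, and let Assumption \ref{ass} hold. For every $\epsilon\in(0,1)$,
\begin{equation}\label{eq:tail}
\Prob\bigl(\|\hat M-M\|>\epsilon\sigma^2\bigr)\le 2\cdot4^d\exp\Bigl(-\frac{kN\epsilon^2}{320K^4}\Bigr).
\end{equation}
In particular, let $\delta\in(0,1)$ and $c=1600K^4$. If
\begin{equation}\label{eq:orig}
k\ge\frac{cd}{N}\log^2\Bigl(\frac{kd}{\delta}\Bigr)\max\Bigl\{\frac1{\epsilon^2},\frac1\epsilon\log\Bigl(\frac{kd}{\delta}\Bigr)\Bigr\},
\end{equation}
then $\|\hat M-M\|\le\epsilon\sigma^2$ with probability at least $1-\delta$.
\end{theorem}

The second assertion is \cite[Theorem 3.2]{gulluk}. The first is stronger: it shows that $kN$ of order $(d+\log(1/\delta))/\epsilon^2$ is enough. The subspace and few-shot results of \cite{gulluk} use the meta-training data only through the bound on $\|\hat M-M\|$, and we do not revisit them.

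\subsection{Remarks on the Hypotheses}

Theorem \ref{thm:main} spells out two points that are implicit in \cite{gulluk}. The following examples show that both are necessary. They play no part in the proof.

\smallskip
\noindent\textbf{The constant $c$ must depend on $K$.} Let $n_j=N=2$. Let $y$ be independent of $x$, equal to $\pm\sqrt k$ with probability $1/(2k)$ each, and zero otherwise. Then $f^j=0$, $M=0$, $\Cov(yx)=I$, and $yx$ is subGaussian. With probability $k^{-1}(1-k^{-2})^{k-1}\ge1/(2k)$, exactly one task has two nonzero labels. Given this event, $\hat M_{11}$ is a product of two independent standard normals, so $|\hat M_{11}|>1$ with probability at least $1/10$. Hence $\Prob(\|\hat M-M\|>1)\ge1/(20k)$. Yet for fixed $c,d,\epsilon$, condition \eqref{eq:orig} holds with $\delta=k^{-2}$ for all large $k$. In particular, a bound on $f^j$ alone cannot replace a bound on the labels.

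\smallskip
\noindent\textbf{The statement fails for $d=1$.} In this case there is no subspace to learn. Take $k=1$, $n_1=N=2$ and $y=\xi/x$, where $\xi$ is an independent uniform sign. Then $\sigma=K=1$ and $|\hat M-M|=1$ almost surely, although \eqref{eq:orig} holds for $\delta$ close to $1$. Our proof of \eqref{eq:tail} does remain valid for $d=1$ whenever $|h_j|\le2\sigma$ for all $j$.

\section{Proofs}\label{s:proofs}

\subsection{Three Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:mean}]
Suppose $h_j\ne0$, and let $P$ be the orthogonal projection onto a two-dimensional subspace containing $h_j$. The angle $\theta$ between $Px$ and $h_j$ is uniformly distributed. The point $yPx$ lies on the line spanned by $Px$, and this line is at distance $\|h_j\|\,|\sin\theta|$ from $h_j$. Therefore
\[
\tfrac12\|h_j\|^2=\|h_j\|^2\,\E\sin^2\theta\le\E\|P(yx-h_j)\|^2=\operatorname{tr}\bigl(P\,\Cov(yx)\,P\bigr)\le2\sigma^2.\qedhere
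\]
\end{proof}

The next lemma reduces the operator norm to a single direction.

\begin{lemma}\label{lem:ball}
Let $S\in\R^{d\times d}$ be symmetric, and let $u$ be uniform on the unit ball of $\R^d$. Then
\[
\cosh(\|S\|/2)\le4^d\,\E\cosh(u^\top Su).
\]
\end{lemma}

\begin{proof}
Choose a unit vector $v$ with $|v^\top Sv|=\|S\|$, and set $w=(3v+u)/4$. Since $\E u=0$,
\[
|\E\,w^\top Sw|=\tfrac1{16}\,\bigl|9\,v^\top Sv+\E\,u^\top Su\bigr|\ge\tfrac12\|S\|.
\]
The vector $w$ is uniform on a ball of radius $1/4$ inside the unit ball, so its density is at most $4^d$ times that of $u$. By Jensen's inequality,
\[
\cosh(\|S\|/2)\le\E\cosh(w^\top Sw)\le4^d\,\E\cosh(u^\top Su).\qedhere
\]
\end{proof}

In a single direction, each task contributes a product of two independent variables.

\begin{lemma}\label{lem:product}
Let $X$ and $Y$ be independent, and suppose that $\E e^{tX}$ and $\E e^{tY}$ are at most $e^{tm+t^2s^2/2}$ for all $t\in\R$. If $|\lambda|s^2\le1/2$, then
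\[
\E\,e^{\lambda(XY-m^2)}\le e^{2\lambda^2s^2(m^2+s^2)}.
\]
\end{lemma}

\begin{proof}
Let $G=m+sg$ with $g$ an independent standard normal, so that $\E e^{tG}=e^{tm+t^2s^2/2}$. Apply the hypothesis first to $X$ with $t=\lambda Y$, conditionally on $Y$, and then to $Y$ with $t=\lambda G$, conditionally on $G$. This gives
\[
\E e^{\lambda XY}\le\E e^{\lambda GY}\le\E e^{\lambda mG+\lambda^2s^2G^2/2}.
\]
Put $\alpha=\lambda ms$ and $\beta=\lambda^2s^4\le1/4$. Using $G^2/2\le m^2+s^2g^2$ and then completing the square, we get
\[
\E e^{\lambda(XY-m^2)}\le e^{\alpha^2}\,\E e^{\alpha g+\beta g^2}
=\frac{e^{\alpha^2}}{\sqrt{1-2\beta}}\exp\Bigl(\frac{\alpha^2}{2(1-2\beta)}\Bigr)\le e^{2\alpha^2+2\beta}.
\]
The last step uses $1-2\beta\ge1/2$ and $(1-2\beta)^{-1}\le1+4\beta\le e^{4\beta}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Rescale the labels so that $K\sigma=1$. Then $\|h_j\|\le2$ by Lemma \ref{lem:mean}, and the threshold $\tau=\epsilon\sigma^2$ equals $\epsilon/K^2<1$. Write $\Delta=\hat M-M$. For a fixed $u$ in the unit ball,
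\[
k\,u^\top\Delta u=\sum_{j=1}^k(X_jY_j-m_j^2),\qquad X_j=u^\top a_j,\quad Y_j=u^\top b_j,\quad m_j=u^\top h_j .
\]
The $2k$ variables $X_j,Y_j$ are independent, and each is an average of at least $N/2$ independent terms. By \eqref{eq:sg}, the pair $X_j,Y_j$ satisfies the hypothesis of Lemma \ref{lem:product} with $m=m_j$ and $s^2=2/N$. Since $m_j^2+s^2\le5$, multiplying over the tasks gives
\[
\E e^{\lambda k\,u^\top\Delta u}\le e^{20k\lambda^2/N}\qquad\text{for }|\lambda|\le N/4 .
\]
Apply Lemma \ref{lem:ball} to $S=\lambda k\Delta$ and take the expectation over the data. Exchanging it with the average over $u$, we obtain
\[
\E\cosh\bigl(\lambda k\|\Delta\|/2\bigr)\le4^d\,e^{20k\lambda^2/N}.
\]
Take $\lambda=N\tau/80$. Markov's inequality and $\cosh z\ge e^z/2$ yield
\[
\Prob(\|\Delta\|>\tau)\le2\cdot4^d\,e^{20k\lambda^2/N-k\lambda\tau/2}=2\cdot4^d\,e^{-kN\tau^2/320},
\]
which is \eqref{eq:tail}.

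Finally, suppose that \eqref{eq:orig} holds, and let $L=\log(kd/\delta)$. Since $d\ge2$, we have $L\ge\log(2/\delta)>\log2>3/5$. Hence
\[
\frac{kN\epsilon^2}{320K^4}\ge5dL^2\ge3dL\ge d\log4+\log(2/\delta),
\]
and the right side of \eqref{eq:tail} is at most $\delta$.\qed

\end{document}
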